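# SHARP SOLVABILITY THRESHOLDS FOR RANDOM NONCONVEX BOX CONSTRAINED QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac12x^T(\mu I-W)x-hg^Tx$ over $[-1,1]^n$, where $W$ is a symmetric Gaussian matrix with limiting spectrum $[-2,2]$, $g$ is an independent standard Gaussian vector, and $\mu,h>0$ are fixed. We determine three thresholds $\mu_1<\mu_2<\mu_3<2$, depending on $h$, for which the following hold with probability tending to one. Above $\mu_1$, the problem has exactly one KKT point and can be solved exactly in $O(n^3)$ arithmetic operations. Below $\mu_1$, no fixed constant of quadratic growth is valid at the optimum. The second order solvability condition of Tian and Lu holds above $\mu_2$ and fails below it. The Shor relaxation is exact above $\mu_3$. Below $\mu_3$ it is not exact, and no sum-of-squares cone, of any degree and with denominators positive on the box, certifies the condition of Tian and Lu.

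## 1. Introduction

This paper concerns the box constrained quadratic programming problem

$$\min\ F(x)=\tfrac12x^TQx-hg^Tx\quad\text{s.t. } x\in[-1,1]^n,\qquad Q=\mu I-W. \tag{1}$$

The matrix $W$ is a GOE matrix: it is symmetric, with independent $N(0,(1+\delta_{ij})/n)$ entries for $i\le j$. The vector $g\sim N(0,I)$ is independent of $W$. The numbers $\mu,h>0$ are fixed and $n\to\infty$. For $\mu<2$, a positive fraction of the eigenvalues of $Q$ are negative.

In the worst case, finding a local minimizer over a polytope is NP-hard [1], and finding a KKT point over a box is CLS-complete [13]. Much work therefore looks for solvable subclasses. The classical one asks that the Hessian of the Lagrangian be positive semidefinite. Tian and Lu [24] (see also [17]) asked only that it be copositive on the tangent cone. Under the strict form of their condition, the Lagrangian is a possibly nonconvex reformulation with a single local minimizer. They searched for its multiplier with a computable cone, and expected tighter cones to succeed more often. Their evidence was two examples, with 7 and 10 variables.

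This leaves three questions. How much larger is the new subclass? How much of it do computable cones reach? How far is it from the limit of local search? We address them for problem (1), which is the continuous case of the model in [24] after an affine change of variables. We define $0<\mu_1<\mu_2<\mu_3<2$ by finite dimensional formulas and prove the following, with probability tending to one.

* For $\mu>\mu_1$ there is exactly one KKT point, $F$ grows quadratically away from it, and projected gradient descent converges to it from every starting point at a linear rate independent of $n$ (Theorems 3.4 and 6.1). For $\mu\le\mu_1$, quadratic growth fails for every fixed constant (Theorem 4.2).
* The condition of Tian and Lu holds for $\mu>\mu_2$ and fails for $\mu<\mu_2$ (Theorem 4.4).
* The positive semidefinite condition holds for $\mu>\mu_3$. For $\mu<\mu_3$, none of the sum-of-squares cones of Section 5 certifies the condition of Tian and Lu (Theorem 5.1).

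We also show that the expected number of KKT points is exponentially large for $\mu<\mu_1$.

Several authors have studied exactness on random data. Burer and Ye [9] treated problems with many more variables than constraints. Chen [12] treated the doubly nonnegative relaxation on the simplex. Lu et al. [18] and Papailiopoulos [21] treated detection problems with a planted solution. Problem (1) has $n$ constraints and no planted solution.

Transitions to a trivial landscape were found by Fyodorov and Le Doussal [14], Belius et al. [4], and Huang and Sellke [16], on a sphere or a product of boundedly many spheres. For coordinatewise constraints, Ros et al. [23] counted equilibria by nonrigorous methods. The equation for $\mu_1$ is a zero temperature form of the stability condition of de Almeida and Thouless [2]. Chen [11] proved that their condition locates replica symmetry for Ising spins in a centered Gaussian field. To our knowledge, none of the three thresholds had been established for problem (1).

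Section 2 defines the thresholds. Section 3 analyzes the KKT system, Section 4 the solvable conditions, and Section 5 the conic problems. Section 6 gives an algorithm.

We use the following notation. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\langle u,v\rangle=u^Tv/n$, $A\cdot B=\operatorname{tr}(AB)$, and $\circ$ is the entrywise product. The density of $N(0,\tau^2)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. The semicircle law on $[-2,2]$ is $\mathrm{sc}$. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $n$.

## 2. Lagrangian function and three thresholds

The Lagrangian is $L(x,\lambda)=F(x)+\sum_i\lambda_i(x_i^2-1)$. Write $\ell=2\lambda$ and $M=Q+\operatorname{Diag}(\ell)$. A feasible $x$ forms a KKT pair with $\ell$ if

$$Mx=hg,\qquad \ell\ge0,\qquad \ell_i(1-x_i^2)=0\ \text{ for all } i.$$

In that case $L(x+d,\lambda)-F(x)=\frac12d^TMd$. The tangent cone is $T(x)=\{d: x_id_i\le0\text{ whenever }|x_i|=1\}$. The next two conditions are those of [24].

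**Condition 1 (Positive semidefinite condition).** Some KKT pair has $M\succeq0$.

**Condition 2 (Second order solvability condition).** Some KKT pair has $d^TMd\ge0$ on $T(x)$. The strong form requires strict inequality for $d\ne0$.

Let $\xi$ be standard normal, and let $\zeta$ be the absolute value of an independent standard normal. For $t>0$ put

$$P(t)=\Pr(\zeta<t),\quad H(t)=E[\zeta^{-2};\zeta\ge t],\quad a(t)=\sqrt{h^2t^2+E\min(\zeta^2,t^2)},\quad m(t)=a+\frac Pa.$$

Integration by parts gives

$$t^2H=2t\varphi(t)-t^2(1-P),\qquad a^2-P=t^2(h^2-H). \tag{2}$$

Let $t_1$ be the unique root of $H(t)=h^2$, and define

$$\mu_1=m(t_1)=2\sqrt{P(t_1)}.$$

For $t>t_1$ we have $a^2>P$. Hence $2\sqrt P<m<2a$ there, and $m$ increases strictly to infinity.

Next put $\tau=a/t$, $X=\min(\zeta/t,1)$ and $Z=\tau(\zeta-t)_+$. Then $\tau^2=h^2+EX^2$ and $\tau\zeta=(a+Z)X$. The pair $(X,Z)$ will be the limiting law of $(|x_i|,\ell_i)$. For $|\rho|\le1$, $b>0$ and $\gamma\in\mathbb R$, let

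$$\sigma=\sqrt{1-\rho^2},\qquad \eta=\rho\zeta+\sigma\xi,\qquad f=\eta+\gamma X/\tau.$$

Let $\Pi f=f$ on $\{\zeta<t\}$ and $\Pi f=f_+$ on $\{\zeta\ge t\}$. Define

$$\Psi(\rho,b,\gamma)=b-2\gamma\rho+E\frac{(\Pi f)^2}{b+Z},$$

$$J_2(t)=\max_{0\le\rho\le1}\ \inf_{b,\gamma}\Psi,\qquad J_3(t)=\min_{b>0}\Big(b+E\frac1{b+Z}\Big).$$

We also need a truncated version. For $\vartheta\in(0,\infty]$, set $\Pi f=0$ on $\{Z\ge\vartheta\}$ and call the resulting value $J^\vartheta$. Thus $J^\infty=J_2$.

**Lemma 2.1.** *Let $\rho$ attain $J=J^\vartheta$. Then $0<\rho<1$ and the infimum is attained at a unique $(b,\gamma)$. Put $D=\Pi f/(b+Z)$, $D'=\partial D/\partial f$ and $\chi=ED'$. Then*

$$ED^2=1,\quad EXD=\rho\tau,\quad \gamma=E\zeta D-\rho\chi,\quad J=b+\chi,\quad EZD^2=2\gamma\rho+\chi-b. \tag{3}$$

*If $J\le2a$, then $f_0:=\rho\zeta+\gamma X/\tau\ge0$ and $ED'^2<1$. Moreover, $J$ is continuous in $(t,\vartheta)$, and each one-sided derivative of $J_2$ equals $\partial_t\Psi$ at some such $(\rho,b,\gamma)$.*

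**Proof.** The set $\{D\in L^2:\Pi D=D,\ ED^2\le1\}$ is convex and weakly compact. By convex duality, $\inf_{b,\gamma}\Psi$ is the maximum of $2E\eta D-EZD^2$ on this set subject to $EXD=\rho\tau$. So $J$ is the maximum of

$$2\rho E\zeta D+2\sigma E\xi D-EZD^2,\qquad\text{where }\rho=EXD/\tau\ge0.$$

Here $\rho<1$, because $EX^2<\tau^2$.

By the first order conditions, a maximizer also maximizes $2EfD-E(b+Z)D^2$ over the cone $\{\Pi D=D\}$. The multipliers satisfy $b\ge0$ and $\gamma\ge E\zeta D-(\rho/\sigma)E\xi D$, with equality in the latter if $\rho>0$. Since $Z=0$ on $\{\zeta<t\}$, we must have $b>0$. Hence $ED^2=1$ and $D=\Pi f/(b+Z)$. Gaussian integration by parts gives $E\xi D=\sigma\chi$. Also

$$E\zeta D=a\rho+EZD/\tau>a\rho. \tag{4}$$

If $\rho=0$, then $\gamma>0$ and so $EXD>0$, a contradiction. This proves the first three identities. The last two follow from $b+EZD^2=EfD=2\gamma\rho+\chi$.

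Suppose $J\le2a$. By (3) and (4), $k:=\gamma+\rho(a-b)>\rho(2a-J)\ge0$. Thus $f_0=(\rho(b+Z)+k)X/\tau\ge0$, and $E[D\mid\zeta]\ge0$. It follows that

$$1=E\frac{fD}{b+Z}=\sigma^2ED'^2+\rho^2+\frac k\tau E\frac{XD}{b+Z}>\sigma^2ED'^2+\rho^2,$$

so $ED'^2<1$.

Finally, $(b,\gamma)$ is a critical point of the convex function $\Psi(\rho,\cdot,\cdot)$. The contribution of $\{\zeta<t\}$ makes its Hessian positive definite. By the implicit function theorem, near each maximizer $\inf\Psi$ is continuous in all parameters and $C^1$ in $(\rho,t)$. It is upper semicontinuous everywhere. The last assertions follow from Danskin's theorem. $\square$

**Theorem 2.2.** *For $k=2,3$, the function $m-J_k$ has a unique zero $t_k$ in $[t_1,\infty)$. It is negative before $t_k$ and positive after it. The numbers $\mu_k=m(t_k)$ satisfy $\mu_1<\mu_2<\mu_3<2$.*

**Proof.** For a nonincreasing weight $w\ge0$, Chebyshev's association inequality gives

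$$E[\eta^2w(\zeta)]\le Ew(\zeta). \tag{5}$$

Taking $\gamma=0$ in $\Psi$ therefore gives $J_2<J_3$. Taking $b=1$ gives $J_3<2$. By (3), $J_2>b+P/b\ge2\sqrt P$. So $m-J_k$ is negative at $t_1$ and positive for large $t$. It remains to show that its one-sided derivatives are positive at every zero.

Let $J_2=m$. Then $b+P/b<a+P/a$, so $P/a<b<a$ and $\chi=m-b<a$. By (3) and (4), $\gamma\ge0$. Put $\upsilon=E[\zeta^2;\zeta<t]/a^2$. Direct differentiation gives

$$ta'=(1-\upsilon)a,\quad t\tau'=-\upsilon\tau,\quad tP'=P-\upsilon a^2,\quad tm'=a-\upsilon(2a-P/a).$$

On $\{\zeta<t\}$ we have $D=K\zeta/a+\sigma\xi/b$, where $K=(\rho a+\gamma)/b$. So $N:=E[D^2;\zeta<t]=\upsilon K^2+\sigma^2P/b^2$, and

$$t\,\partial_t\Psi=\frac{tP'}bE[f_-^2\mid\zeta=t]+a(1-N)+\upsilon EZD^2+2\gamma\upsilon(\rho-K).$$

The conditional expectation is at most $\sigma^2/2$, since $f_0\ge0$. Substitute $EZD^2=2\gamma\rho+m-2b$ and write $r=a/b>1$. We obtain

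$$t(m'-\partial_t\Psi)\ge\sigma^2tP'\Big(\frac a{b^2}-\frac1{2b}\Big)+\upsilon\big[\sigma^2ar^2+aK^2+2\gamma K-4\gamma\rho-3a+2b\big].$$

The first term is positive. Since $K=\rho r+\gamma/b$, we have $aK^2+2\gamma K\ge ar^2\rho^2+4\gamma\rho$. So the bracket is at least $b(r-1)^2(r+2)>0$.

For $J_3$, the same computation applies with $\rho=\gamma=0$ and $D=\xi/(b+Z)$, and without the term containing $f_-$. $\square$

**Corollary 1.** *Let $c_0=\sqrt{2/\pi}$. As $h\to\infty$,*

$$\mu_1\sim\frac{2c_0}h,\qquad \mu_2\sim\frac{c_0\log h}h,\qquad \mu_3\sim\frac{2c_0\log h}h.$$

**Proof.** The first relation follows from $H(t)\sim c_0/t$ and $P(t)\sim c_0t$ as $t\to0$. On $[t_1,t_3]$ we have $\tau\sim h$, $t\le2/h$, $\mu_1^2/4\le P\le c_0m/h$, and $\rho\le1/h$ at a maximizer. Uniformly for $0<b\le2$,

$$I(b):=E[(b+Z)^{-1};\zeta\ge t]\sim(c_0/h)\log(h/b).$$

The choice $b=\sqrt P$, $\gamma=0$ gives $J_3\le2\sqrt P+I(\sqrt P)$ and $J_2\le2\sqrt P+(\frac12+o(1))I(\sqrt P)$. At $t_3$ and $t_2$ these yield the upper bounds. For the lower bounds, use $J_3\ge I(b)$ and $J_2\ge I(b)/2$ at the respective optimal $b$, which is $O(h^{-1}\log h)$. The second inequality follows from (3) and $f_0\ge0$. $\square$

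## 3. KKT system of a random instance

Let $\Gamma$ be the disjoint union of the segment $\{(x,0):|x|\le1\}$ and the two rays $\{(\pm1,\ell):\ell\ge0\}$, with length measure. For $\omega=(x,\ell)\in\Gamma^n$, let $S$ be the set of indices on the segment, let $p=|S|/n$, and let $y=\mu x+\ell\circ x$. Then $\omega$ is a KKT pair exactly when $h g=y-Wx$. We call it an *$\varepsilon$-KKT pair* if $\|y-Wx-hg\|\le\varepsilon\sqrt n$.

On each of the $3^n$ cells of $\Gamma^n$, the map $\omega\mapsto y-Wx$ is affine with Jacobian $|\det Q_{SS}|$. Let $\phi$ be the density of $hg$. For a set $\mathcal B$ of triples $(x,\ell,W)$, a change of variables gives the Kac–Rice formula

$$E\,\#\{\text{KKT triples in }\mathcal B\}=E\int_{\Gamma^n}1_{\mathcal B}\,|\det Q_{SS}|\,\phi(y-Wx)\,d\omega. \tag{6}$$

Call the data *regular* if $\|W\|\le3$, $\|g\|\le2\sqrt n$, and

$$\Big|\tfrac1n\operatorname{tr}\psi(W_{SS})-p\int\psi(\sqrt p\,u)\,\mathrm{sc}(du)\Big|\le\epsilon_n$$

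for all $S$ and all 1-Lipschitz $\psi$ bounded by one. Linear spectral statistics concentrate at speed $n^2$ [15]. So Wigner's theorem and a union bound show that the data are regular w.h.p., for some $\epsilon_n\to0$. Put $K_0=\mu+3$, so that $\|Q\|\le K_0$.

Let $\Phi(p)=p\int\log|\mu-\sqrt p\,u|\,\mathrm{sc}(du)$ and $\beta=\frac12(\mu+\sqrt{(\mu^2-4p)_+})$. The standard formula for the logarithmic potential of $\mathrm{sc}$ reads

$$\Phi(p)=\begin{cases}p\log\beta+\frac12(\mu-\beta)^2,&4p\le\mu^2,\\ \frac p2\log p-\frac p2+\frac{\mu^2}4,&4p\ge\mu^2,\end{cases}\qquad \partial_\mu\Phi=\mu-\beta\le\frac\mu2. \tag{7}$$

In particular, the second expression bounds $\Phi$ from above for all $p$.

Put $C_0=\mu+2h+5$. Define $\mathfrak m(\mathcal B)$ as the right side of (6), with $|\det Q_{SS}|$ replaced by $e^{n\Phi(p)}$ and the integral restricted to $\|\ell\|\le C_0\sqrt n$. Call $\mathcal B$ *negligible* if $\mathfrak m(\mathcal B)\le e^{-cn}$ for large $n$.

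**Lemma 3.1.** *Let $\mathcal B$ be negligible.*

*(a) W.h.p. no KKT triple lies in $\mathcal B$.*

*(b) Fix $s_0>0$. Suppose that every triple of $\mathcal B_0$ stays in $\mathcal B$ when $\omega$ moves within its cell by at most $s_0$ in each coordinate. Then for some $\varepsilon>0$, w.h.p. no $\varepsilon$-KKT pair gives a triple in $\mathcal B_0$.*

**Proof.** For regular data, every 1-KKT pair has $\|\ell\|\le(C_0-1)\sqrt n$. The eigenvalues $\lambda_j$ of $Q_{SS}$ satisfy

$$\Delta_\delta:=\prod_j\max(|\lambda_j|,\delta)\le e^{n(\Phi(p)+o(1))}$$

uniformly in $S$, as $n\to\infty$ and then $\delta\to0$. Now (a) follows from (6).

For (b), fix a regular $W$ and tile the cells by cubes of side $s\le s_0$. On a cell, the matrix of the affine map is $\operatorname{Diag}(Q_{SS},I)U$, where $U$ is triangular, $|\det U|=1$ and $\|U^{-1}\|\le C$. Hence any $n-k$ of its columns span a volume at most $(C/\delta)^k\Delta_\delta$. By Steiner's formula, the $\varepsilon\sqrt n$-neighborhood of the image of a cube has volume at most

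$$s^n\Delta_\delta\sum_{k=0}^n\binom nk\Big(\frac{C\varepsilon}{s\delta}\sqrt{\frac nk}\Big)^k\le s^n\Delta_\delta\,(n+1)\,e^{C(\varepsilon/s\delta)^{2/3}n}.$$

For the cubes that matter, $\phi$ varies over this neighborhood by a factor at most $e^{C(s+\varepsilon)n}$. Sum over the cubes that meet $\mathcal B_0$ and integrate over $W$. Taking $\delta$ and $s$ small, and then $\varepsilon$ small, bounds the probability by $e^{cn/2}\mathfrak m(\mathcal B)+o(1)$. $\square$

For a probability measure $\nu$ on $\Gamma$ with finite second moment, let $p$ be the mass of the segment, and put

$$q=\nu(x^2),\quad \tau^2=h^2+q,\quad \theta=\frac{\mu q+\nu(\ell)}{\tau^2+q},\quad \alpha=\mu-\theta,$$

$$\Sigma(\nu)=\operatorname{Ent}(\nu)+\Phi(p)-\tfrac12(\mu-\alpha)^2+\int\log\varphi_\tau((\alpha+\ell)x)\,d\nu. \tag{8}$$

Here $\operatorname{Ent}$ is differential entropy. The stated $\alpha$ maximizes the right side of (8) when $\alpha$ is regarded as free.

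For fixed $x$, the vector $Wx+hg$ has covariance $V=\tau^2I+xx^T/n$. With the parameters of the empirical law of $\omega$, this gives

$$E\phi(y-Wx)=(1+q/\tau^2)^{-1/2}e^{-n\theta^2/2}\prod_i\varphi_\tau((\alpha+\ell_i)x_i).$$

The set $\{\nu(\ell^2)\le C_0^2\}$ is weakly compact. On it, $p,q,\alpha$ are continuous and $\Sigma$ is upper semicontinuous. Apply Sanov's theorem and Varadhan's upper bound, with reference density $e^{-\ell}/4$. For every closed subset $\mathcal A$, they give

$$\limsup\tfrac1n\log\mathfrak m(\text{empirical law in }\mathcal A)\le\max_{\mathcal A}\Sigma. \tag{9}$$

Let $\nu_t$ be the law of $(\pm X,Z)$ with an independent fair sign. The next theorem is the key inequality.

**Theorem 3.2.** *(a) If $\alpha>0$ and $\alpha\ge\sqrt p$, then $\Sigma(\nu)\le0$. Equality requires $\nu=\nu_t$, $\alpha=a(t)$ and $\mu=m(t)$ for some $t\ge t_1$.*

*(b) If $\mu>\mu_1$, then $\Sigma(\nu)<0$ in all remaining cases.*

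*(c) If $\mu<\mu_1$, then $\Sigma(\nu)>0$ for some $\nu$.*

**Proof.** (a) Let $\pi$ equal $\alpha\varphi_\tau(\alpha x)$ on the segment and $\varphi_\tau(\alpha+\ell)$ on the rays. It is a probability density, and

$$\Sigma=G-\mathrm{KL}(\nu\,\|\,\pi),\qquad G=\Phi(p)-p\log\alpha-\tfrac12(\mu-\alpha)^2.$$

Hold $\alpha$ and $p$ fixed. Then $\partial_\mu G=\alpha-\beta$ is strictly decreasing in $\mu$. Both it and $G$ vanish at $\mu=\alpha+p/\alpha$. So $\Sigma\le0$, and equality forces this value of $\mu$ and $\nu=\pi$. With $t=\alpha/\tau$, we then have $p=P(t)$, and $\tau^2=h^2+q$ becomes $\alpha=a(t)$. By (2), $t\ge t_1$.

(b) Put $s=\sqrt p$, $u=\alpha/\tau$, $v=s/\tau$, $P=P(v)$, $w=\mu/2-s$ and $\delta=s-\alpha$. Either $\delta>0$, or $\delta=0$ and $w>0$. Let

$$R(u)=\int_0^\infty e^{-uz-z^2/2}dz$$

be the Mills ratio. It satisfies $0\le(\log R)''\le1$.

Let $\pi$ now be the probability density equal to $pv\varphi(vx)/P$ on the segment (zero if $p=0$), and to

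$$\frac{1-p}{2\tau R(u)}\,e^{-u\ell/\tau-\ell^2/2\tau^2}$$

on each ray. Substitute $q=\tau^2-h^2$ and the upper bound from (7) into (8). This gives

$$\Sigma\le-\mathrm{KL}(\nu\,\|\,\pi)-\mathrm{kl}+U(u)-U(v)-(w+\delta)^2, \tag{10}$$

where $U(u)=(1-p)\log R(u)+h^2u^2/2$, and $\mathrm{kl}$ is the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(P)$. Equality holds if $4p\ge\mu^2$.

Since $q\ge1-p$, we have $U''\le\tau^2$. Put $e=-R'(v)/R(v)$ and $B=-U'(v)/\tau=((1-p)e-h^2v)/\tau$. Then

$$\Sigma\le-\mathrm{kl}-w^2+(B-2w)\delta-\delta^2/2.$$

This is negative if $B\le2w$. If $B>2w$, it is enough to prove

$$(B-2w)^2<2w^2+2\,\mathrm{kl}. \tag{11}$$

Suppose first that $w\le s$, so that $w^2\le p$ and $p>0$. By (2), $ve(1-P)=v^2H(v)$, and so $0\le ve\le1$. Also

$$v^2(H(v)-h^2)=\int_v^{t_1}(v/z)^2P'(z)\,dz\le P(t_1)-P<\mu^2/4-P,$$

for either order of $v$ and $t_1$. Consequently

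$$sB=v^2(H(v)-h^2)+ve(P-p)<\mu^2/4-p+(p-P)_+.$$

With $z=(1-P/p)_+$, this says $B-2w<w^2/s+sz$. Hence

$$(B-2w)^2<2w^2+p\,[z^2+(2z-1)_+].$$

On the other hand, $\mathrm{kl}\ge p(-\log(1-z)-z)$. So (11) follows from

$$-2\log(1-z)-2z\ge z^2+(2z-1)_+.$$

For $z\le\frac12$ this is clear from the power series. For $z\ge\frac12$ the difference of the two sides is convex. Its minimum is at $z=(\sqrt5-1)/2$ and exceeds $0.07$.

Suppose next that $w>s$, so that $w>\mu_1/4$. We have $e\le\sqrt{2/\pi}<0.8$ and $\tau^2\ge h^2+1-p$. Therefore $B<0.8(1+h^2)^{-1/2}$. We claim that $(1+h^2)^{-1/2}\le\frac34\mu_1$.

* If $t_1\ge1$, this follows from $P(1)>2/3$.
* If $t_1<1$, it follows from $P(t_1)=a(t_1)^2\le t_1^2(1+h^2)$ and $P(t_1)\ge2t_1/3$.

Thus $B<3w$, and (11) holds.

(c) Take $\nu=\pi$ from part (b), with $p=P(t_1)$, $v=t_1$, $\tau=\sqrt p/t_1$ and the trial value $\alpha=\mu/2$. The relation $\tau^2=h^2+q$ holds. By (10), the right side of (8) at this trial value equals $U(u)-U(v)$. Here $U$ is strictly convex, $U'(v)=0$ by (2), and $u\ne v$. So $\Sigma(\nu)>0$. $\square$

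For the rest of this section let $\mu=m(t)>\mu_1$. Call a sequence $\omega_n$ *typical* if its empirical laws converge to $\nu_t$ weakly and in second moment. Along such a sequence $\alpha\to a$, by Gaussian integration by parts.

By (9) and Theorem 3.2, the total mass of $\mathfrak m$ is at most $e^{o(n)}$, and the complement of each weak neighborhood of $\nu_t$ is negligible. So is the set where the second moment of $\ell$ exceeds $EZ^2+\varepsilon$. To see this, replace $\nu(\ell^2)$ in (8) by $\max(\nu(\ell^2),EZ^2+\varepsilon)$, which makes the exponent negative everywhere. We obtain the following principle.

> A set of triples is negligible if, for a fixed $c>0$, its conditional probability given $\omega_n$ is eventually at most $e^{-cn}$ along every typical sequence.

Under $\mathfrak m$, the conditional law of $W$ given $\omega$ is its law given $Wx+hg=y$. With an independent copy $(\tilde W,\tilde g)$ of the data, it is realized by

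$$W=\tilde W+\tfrac1n(xz^T+zx^T),\qquad z=V^{-1}(y-\tilde Wx-h\tilde g). \tag{12}$$

**Lemma 3.3.** *Let $\mu>\mu_1$. There is $\kappa>0$ such that the following hold outside a negligible set.*

*(a) $d^TQd\ge\kappa\|d\|^2$ whenever $\sum_i\ell_i|d_i|\le\kappa\sqrt n\|d\|$.*

*(b) If $\mu>\mu_3$, then $M\succeq\kappa I$.*

*(c) If $\mu>\mu_2$, then $d^TMd\ge\kappa\|d\|^2$ on $T(x)$.*

*(d) If $\mu<\mu_2$, then $d^TMd<0$ for some $d\in T(x)$.*

**Proof.** Fix a typical sequence. Each claim concerns the minimum of a Rayleigh quotient over a cone, which is a 1-Lipschitz function of $W$. Conditioning decreases the Gaussian covariance, so fixed deviations of this minimum have exponentially small probability. It therefore suffices to prove each claim with a fixed margin, in mean or w.h.p.

By sign changes, assume $x\ge0$. We replace $T(x)$ by its negative $\{d:d_i\ge0\text{ for }i\notin S\}$. Write $\zeta_i=(\alpha+\ell_i)x_i/\tau$, so that $V^{-1}y=\zeta/\tau$. For $\langle d,d\rangle=1$, put

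$$\rho=\langle d,x\rangle/\tau,\qquad s=\rho h/\tau,\qquad v=d-\rho x/\tau.$$

Then $\langle v,v\rangle+s^2=\sigma^2$. Equation (12) gives, uniformly in $d$ and with an error tending to zero in $L^1$,

$$\langle d,Wd\rangle=2\rho\langle\zeta,d\rangle+\langle v,\tilde Wv\rangle-2s\langle\tilde g,v\rangle+o(1). \tag{13}$$

Up to such an error, the last two terms equal $\hat v^T\hat W\hat v/n$. Here $\hat v=(v,-s\sqrt n)$, and $\hat W$ is a GOE matrix of order $n+1$ with the same entry variances.

The increments of $\hat v^T\hat W\hat v$ have variance at most those of $2n^{-1/2}\|\hat v\|\hat\xi^T\hat v$, where $\hat\xi$ is a standard Gaussian vector. By the Sudakov–Fernique inequality, in an upper bound for an expected supremum we may therefore replace $\langle d,Wd\rangle$ by $2\langle\eta,d\rangle$, where $\eta_i=\rho\zeta_i+\sigma\xi_i$. The empirical averages below converge in $L^1$, uniformly in $\rho$.

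(a) If $\langle\ell,|d|\rangle\le\kappa$, then for all $b,k>0$,

$$2\langle\eta,d\rangle\le b+2k\kappa+\frac1{nb}\sum_i(|\eta_i|-k\ell_i)_+^2.$$

Take $b=\sqrt P$, then $k$ large, then $\kappa$ small. By (5), the limit is at most $2\sqrt P+\varepsilon$, for any prescribed $\varepsilon>0$. Recall that $2\sqrt P<\mu$.

(b) We have $2\langle\eta,d\rangle-\langle\ell\circ d,d\rangle\le b+\frac1n\sum_i\eta_i^2/(b+\ell_i)$. By (5), the limit for the best $b$ is at most $J_3<\mu$.

(c) On the cone, the same expression is bounded by the empirical version of $\Psi(\rho,b,\gamma)$, for any $(b,\gamma)$. For $\rho\ge0$ we have $\inf\Psi\le J_2<\mu$. For $\rho<0$, take $\gamma=0$ and the $b$ of Lemma 2.1. Since $f_0\ge0$ at that maximizer,

$$\Psi(\rho,b,0)\le b+P/b+\tfrac12E[(b+Z)^{-1};\zeta\ge t]\le b+\chi=J_2.$$

By compactness, finitely many pairs $(b,\gamma)$ serve all $\rho\in[-1,1]$.

(d) We have $J^\infty>\mu$ and, by (5), $\limsup_{\vartheta\to0}J^\vartheta\le2\sqrt P<\mu$. Choose a finite $\vartheta$ with $\mu<J^\vartheta<2a$. Take $\rho,D,\chi$ from Lemma 2.1, and let $D_i(\xi)$ be $D$ evaluated at $(X,Z)=(x_i,\ell_i)$. Start from an independent $u^0\sim N(0,(\sigma^2-s^2)I)$ and $v^{-1}=0$, and iterate

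$$d_i^k=D_i\big((u_i^k-s\tilde g_i)/\sigma\big),\qquad v^k=d^k-\rho x/\tau,\qquad u^{k+1}=\tilde Wv^k-\chi v^{k-1}.$$

Each $d^k$ lies in the cone.

We use the state evolution theorem [6] for GOE iterations whose nonlinearities are uniformly Lipschitz and independent of the matrix. It applies when the coefficient of $v^{k-1}$ is the limiting mean derivative of the nonlinearity. For a fixed number of steps, it states that empirical averages of pseudo-Lipschitz functions converge in probability as if the coordinates of $(u^k)$ were centered Gaussian, independent of the side data, with $Eu^{k+1}u^{j+1}=Ev^kv^j$.

By (3), every $u^k$ then has variance $\sigma^2-s^2$, and the mean derivative is indeed $\chi$. Expanding $D$ in Hermite polynomials gives

$$E(u^{k+1}-u^k)^2=E(v^k-v^{k-1})^2\le ED'^2\cdot E(u^k-u^{k-1})^2.$$

Since $ED'^2<1$, these differences tend to zero. Let $n\to\infty$ and then $k\to\infty$. Integration by parts gives

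$$\langle v^k,\tilde Wv^k\rangle\to2\chi(\sigma^2-s^2),\qquad \langle\tilde g,v^k\rangle\to-s\chi.$$

By (13) and (3),

$$\langle d^k,Md^k\rangle\to\mu+EZD^2-2\rho E\zeta D-2\sigma^2\chi=\mu-J^\vartheta<0.\qquad\square$$

Write $F_r(x)=F(x)-r^Tx$. Let $x^+$ be the projection of $x-\nabla F(x)/K_0$ onto the box.

**Theorem 3.4.** *Let $\mu>\mu_1$. There are $c,C>0$ such that w.h.p. problem (1) has exactly one KKT point $x^*$, and:*

*(a) for every $r\in\mathbb R^n$, every KKT point $x$ of $F_r$ satisfies $\|x-x^*\|\le C\|r\|$;*

*(b) $F(x)-F(x^*)\ge c\|x-x^*\|^2$ on the whole box.*

**Proof.** By Lemmas 3.3(a) and 3.1(b), after halving $\kappa$, w.h.p. every $\varepsilon$-KKT pair has the property in Lemma 3.3(a).

Let $\|r\|\le\varepsilon\sqrt n$, and let $(x,\ell)$ be a KKT pair of $F_r$. Put $\varepsilon_1=\kappa/(K_0+\kappa)$. If $x+d$ is feasible and $\|d\|\le\varepsilon_1\sqrt n$, then

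$$\nabla F_r(x+d)^Td=d^TQd+\sum_i\ell_i|d_i|\ge\kappa\|d\|^2. \tag{14}$$

Indeed, either Lemma 3.3(a) applies to $d$, or the sum exceeds $(K_0+\kappa)\|d\|^2$.

Thus every KKT point of $F_r$ is isolated and is a strict local minimizer. Every projected gradient sequence for $F_r$ converges to one of them, since its steps tend to zero and its limit points are KKT points. The iteration map is continuous, so each basin is open in the box. The box is connected. Hence there is just one KKT point $x(r)$, and by compactness it depends continuously on $r$.

Put $x^*=x(0)$ and $d=x(r)-x^*$. The KKT condition at $x(r)$ gives $\nabla F(x(r))^Td\le r^Td$. By (14), $\|d\|\le\varepsilon_1\sqrt n$ then implies $\|d\|\le\|r\|/\kappa$. We may assume $\varepsilon<\kappa\varepsilon_1$. By continuity, $\|d\|$ never reaches $\varepsilon_1\sqrt n$. This proves (a) for $\|r\|\le\varepsilon\sqrt n$. For larger $r$, use the diameter of the box.

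For (b), note that

$$F(x)-F(x^+)\ge\tfrac12K_0\|x-x^+\|^2, \tag{15}$$

and that $x^+$ is a KKT point of $F_r$ for $r=(K_0I-Q)(x-x^+)$. So (a) gives $\|x-x^*\|\le C\|x-x^+\|$, and (b) follows from (15). $\square$

## 4. Solvable conditions

For $\mu<\mu_1$, the count (6) is too large to locate the optimum. We show that a KKT point cannot have both a well-conditioned free block $Q_{SS}$ and a property that identifies it uniquely after a small change of the data.

The *$\delta$-deformation* of a KKT triple keeps $(x,\ell)$ and replaces the data by

$$\mu'=\mu-\delta,\qquad W'=W-\frac{2\delta\,xx^T}{n(\tau^2+q)},\qquad g'=g-\frac{\delta h\,x}{\tau^2+q}.$$

The pair $(x,\ell)$ remains a KKT pair, and $Q'\succeq Q-\delta I$.

**Lemma 4.1.** *Let $\mu\le\mu_1$ and $0<\kappa<\mu$. Let $\mathcal B$ be a set of KKT triples with regular data and $Q_{SS}\succeq\kappa I$. Suppose that, for every sufficiently small fixed $\delta$ and all large $n$, distinct triples of $\mathcal B$ have distinct deformed data. Then w.h.p. no KKT triple lies in $\mathcal B$.*

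**Proof.** Regularity and (7) give $2\sqrt p\le\mu-\kappa+o(1)$ and $\frac1n\operatorname{tr}Q_{SS}^{-1}\le\mu/2+o(1)$. Hence

$$\det Q'_{SS}\ge\det Q_{SS}\cdot e^{-n(\delta\mu/2+C\delta^2+o(1))}.$$

The density of the data is proportional to $\exp(-\frac n4\operatorname{tr}W^2-\frac12\|g\|^2)$. The deformation multiplies it by at least $e^{n(\delta\theta-C\delta^2)}$. For fixed $\omega$, the map $W\mapsto W'$ is a translation.

Apply (6) at $\mu'$ to the deformed set. By hypothesis, the left side is at most one. So the expected number of triples in $\mathcal B$ with $\theta\ge\mu/2+\kappa/8$ is at most $e^{-n(\delta\kappa/8-C\delta^2-o(1))}$. This tends to zero for small $\delta$.

The other triples have $\alpha\ge\sqrt p+\kappa/4$. On this closed set, Theorem 3.2(a) gives $\Sigma<0$, since equality would force $t>t_1$ and so $\mu>\mu_1$. Now use (9) and Lemma 3.1(a). $\square$

**Theorem 4.2.** *If $\mu\le\mu_1$, then for every fixed $c>0$, w.h.p. no feasible point $x^*$ satisfies the inequality of Theorem 3.4(b). If $\mu<\mu_1$, the expected number of KKT points is at least $e^{c'n}$ for some $c'>0$ and all large $n$.*

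**Proof.** Quadratic growth gives $Q_{SS}\succeq2cI$. For $\delta<2c$, it also makes $x^*$ the unique global minimizer of the deformed problem, since the gradient at $x^*$ is unchanged. So Lemma 4.1 applies.

For the second claim, condition on $\omega$. By (12), the compression of $Q_{SS}$ to $x_S^\perp$ is a shifted GOE matrix. Its determinant has expected modulus $e^{n\Phi(p)+o(n)}$ [5]. In a basis containing $x_S/\|x_S\|$, this determinant is the slope of $\det Q_{SS}$ as a function of the remaining diagonal entry.

Given all other entries, that entry has variance at least $c/n$. This is because the conditional density of $W$ is proportional to $\exp(-\frac n4\operatorname{tr}W^2-\|y-Wx\|^2/2h^2)$. Hence the conditional mean of $|\det Q_{SS}|$ is at least $e^{n\Phi(p)-o(n)}$.

Restrict (6) to the typical set of $\nu^{\otimes n}$, with $\nu$ from Theorem 3.2(c). The law of large numbers gives the lower bound $e^{n\Sigma(\nu)-o(n)}$. $\square$

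To apply Lemma 4.1 to Condition 2, we need a bound for overdetermined subsystems.

**Lemma 4.3.** *For every $r>0$ there is $\varepsilon>0$ such that w.h.p.*

$$\|(Qv-shg)_R\|\ge\varepsilon\sqrt{\|v\|^2+s^2n}$$

*for all index sets $A,R$ with $|R|\ge|A|+rn$, all $s\in\mathbb R$, and all $v$ whose restriction to $A^c$ is a multiple of a vector with entries in $\{0,\pm1\}$.*

**Proof.** There are at most $12^n$ choices of $A$, $R$ and the sign vector. For each, the unit vectors $(v,s\sqrt n)$ have an $\varepsilon$-net of size $(3/\varepsilon)^{|A|+2}$. At a net point, $Qv-shg$ is Gaussian with covariance at least $\min(1,h^2)I/n$. Its restriction to $R$ has norm at most $C\varepsilon$ with probability at most $(C_r\varepsilon)^{|R|}$. The union bound is $C^n\varepsilon^{rn-2}$, which tends to zero for small $\varepsilon$. Regularity extends the estimate from the nets. $\square$

**Theorem 4.4.** *If $\mu>\mu_2$, the strong form of Condition 2 holds w.h.p. If $0<\mu<\mu_2$, Condition 2 fails w.h.p.*

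**Proof.** For $\mu>\mu_1$, use Lemmas 3.3(c), 3.3(d) and 3.1(a).

Now let $\mu\le\mu_1$ and $r=(1-\mu^2/4)/11$. Let $\mathcal B$ consist of the KKT triples that satisfy Condition 2, with regular data for which Lemma 4.3 holds. Since $Q_{SS}\succeq0$, we have $p\le1-10r$ for large $n$. Since $\|\ell\|\le C_0\sqrt n$, there is a constant $K$ such that at most $rn$ multipliers exceed $K$. We check the hypotheses of Lemma 4.1.

*Step 1: $Q_{SS}$ is well conditioned.* Let $v$ be a unit vector supported on $S$, and let $R=\{i:\ell_i\le K\}$. If $w\in T(x)$ is supported on $R$, then $w+sv\in T(x)$ for all real $s$. Therefore

$$(w^TQv)^2\le(K_0+K)\|w\|^2\,v^TQv.$$

The vector $(Qv)_R$ is a difference of two such vectors $w$ with disjoint supports. Lemma 4.3 with $A=S$ now gives $\varepsilon^2\le2(K_0+K)v^TQv$.

*Step 2: many multipliers are large.* Apply Lemma 4.3 with $v=x$, $s=1$, $A=S$ and $R=\{i:\ell_i<\varepsilon\}$. It shows that $|R|<|S|+rn$. So at least $9rn$ multipliers are at least $\varepsilon$.

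*Step 3: equal deformed data force close multipliers.* Suppose that two distinct triples, with pairs $(x,\ell)$ and $(\bar x,\bar\ell)$, have the same deformed data. Then $d=\bar x-x\ne0$. Put $M'=Q'+\operatorname{Diag}(\ell)$ and $\bar M'=Q'+\operatorname{Diag}(\bar\ell)$. The KKT equations give $M'd=(\ell-\bar\ell)\circ\bar x$ and $\bar M'd=(\ell-\bar\ell)\circ x$. Hence

$$d^TM'd+d^T\bar M'd=-\sum_i\big[\ell_i(1-\bar x_i^2)+\bar\ell_i(1-x_i^2)\big].$$

By Condition 2, each term on the left is at least $-\delta\|d\|^2$. So $d^TM'd\le\delta\|d\|^2$, and the sum on the right is at most $2\delta\|d\|^2$.

Let $U=\{i:\ell_i,\bar\ell_i\le K\}$, $w=(\ell-\bar\ell)_+1_U$ and $u=w\circ\bar x$. For $0<s\le1/K$, the point $\bar x-su$ is feasible. Therefore

$$-\delta\|d-su\|^2\le(d-su)^TM'(d-su)\le\delta\|d\|^2-2s\|u\|^2+Cs^2\|u\|^2.$$

A small constant $s$ gives $\|u\|^2\le C\delta\|d\|^2$. Also

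$$\|w\|^2-\|u\|^2\le K\sum_i\ell_i(1-\bar x_i^2)\le2K\delta\|d\|^2.$$

Exchanging the two triples, we conclude that

$$\|(\ell-\bar\ell)_U\|^2\le C\delta\|d\|^2\le4C\delta n. \tag{16}$$

*Step 4: a contradiction.* Let $B_\pm=\{i:|x_i|=1,\ \bar x_i=\pm x_i\}$, and let $A$ contain the remaining indices. We have $|U^c|\le2rn$. For small $\delta$, Step 2 and (16) show that $U$ contains at least $6rn$ indices where both multipliers are positive. So $|B_\pm\cap U|\ge3rn$ for one choice of sign. For that sign, $R=(A\cup B_\pm)\cap U$ has $|R|\ge|A|+rn$.

Take $(v,s)=(d,0)$ for the plus sign and $(v,s)=(x+\bar x,2)$ for the minus sign. In both cases,

$$|(Q'v-shg')_i|=|\ell_i-\bar\ell_i|\quad\text{for } i\in R.$$

The deformed data satisfy Lemma 4.3 with $\varepsilon/2$. So $\|(\ell-\bar\ell)_U\|\ge\varepsilon\|d\|/2$. This contradicts (16) for small $\delta$. $\square$

## 5. Conic reformulation problems

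The algorithm of [24] uses a computable cone of quadratic functions that are nonnegative on the box. Its guarantee [24, Theorem 5.1] requires that $L(\cdot,\lambda)-F(x)$ lie in this cone for some KKT pair.

Let $\mathcal C$ consist of the quadratic functions which, after multiplication by some polynomial that is positive on the box, are sums of terms

$$s(x)^2\prod_{i\in A}(1-x_i)\prod_{j\in A'}(1+x_j),$$

where $s$ is a polynomial. No degree bound is imposed. Thus $\mathcal C$ contains the semidefinite and semidefinite-plus-nonnegative cones used in [24], and every level of the Lasserre and Parrilo hierarchies for the box.

The Shor relaxation of (1) minimizes $\frac12Q\cdot Y-hg^Tx$ subject to $Y\succeq xx^T$ and $Y_{ii}\le1$. The SDP–RLT relaxation adds the linearizations of $(1\pm x_i)(1\pm x_j)\ge0$.

**Theorem 5.1.** *(a) If $\mu>\mu_3$, then w.h.p. Condition 1 holds with $M\succ0$, and the Shor relaxation is exact.*

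*(b) If $0<\mu<\mu_3$, then w.h.p. the Shor relaxation is not exact, and $L(\cdot,\lambda)-F(x)\notin\mathcal C$ for every KKT pair.*

*(c) If $\mu_1<\mu<\mu_3$, then w.h.p. the SDP–RLT relaxation has a gap of at least $cn$.*

**Proof.** By Slater's condition, the Shor relaxation is exact if and only if Condition 1 holds. So (a) follows from Lemmas 3.3(b) and 3.1(a). Condition 1 implies membership in $\mathcal C$, which implies Condition 2. Hence Theorem 4.4 gives (b) for $\mu\le\mu_1$.

Let $\mu_1<\mu<\mu_3$. We claim that there is $c>0$ such that, for each fixed $\varepsilon>0$, w.h.p. some matrix $Y_0$ satisfies

$$0\preceq Y_0\preceq I,\qquad |(Y_0)_{ij}|\le\varepsilon\ \ (i\ne j),\qquad M\cdot Y_0\le-cn. \tag{17}$$

Work along a typical sequence, using (12). Put $\tilde M=\mu I+\operatorname{Diag}(\ell)-\tilde W$ and $Y_0=\psi(\tilde M)$, where $\psi(u)=\min(1,\max(0,-u))$.

The spectral law of $\tilde M$ converges to the free convolution of the law of $\mu+Z$ with $\mathrm{sc}$ [22]. The left edge of this limit is $\mu-\min_{b>0}(b+E(b+Z)^{-1})$ [7], which is $\mu-J_3<0$. Hence $\tilde M\cdot Y_0\le-2cn$, except with exponentially small probability. With the same kind of exception, the rank two term in (12) changes this quantity by $O(1)$.

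Each off-diagonal entry of $Y_0$ has mean zero, by sign symmetry. It is also a 1-Lipschitz function of $\tilde W$ in the Frobenius norm. Gaussian concentration and Lemma 3.1(a) now prove the claim.

For (b), suppose that $\frac12d^TMd$ lies in $\mathcal C$, where $d$ is the displacement from the KKT point $x$. Each term of the representation is nonnegative on the box and is $O(\|d\|^2)$ there. So it vanishes to second order at $x$. Its quadratic part is either the square of a linear form, or a nonnegative multiple of $x_ix_jd_id_j$ with $|x_i|=|x_j|=1$. It follows that $M\cdot(Y_0+\varepsilon xx^T)\ge0$. But $x^TMx=hg^Tx\le2hn$. This contradicts (17) for small $\varepsilon$.

For (c), note that $\operatorname{tr}M=O(n)$. Choose a constant $\delta\in(0,1)$ such that $Y_1=Y_0+\delta I$ has $M\cdot Y_1\le-cn/2$. For a small constant $s>0$, put

$$\bar x_i=x_i\sqrt{1-s(Y_1)_{ii}},\qquad Y=\bar x\bar x^T+sY_1.$$

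Then $Y_{ii}\le1$, with equality when $\ell_i>0$. Since $1-|\bar x_i|\ge s\delta/2$, the RLT inequalities hold once $\varepsilon\le s\delta^2/4$. The objective value is

$$F(x)+\tfrac12(\bar x-x)^TM(\bar x-x)+\tfrac s2M\cdot Y_1\le F(x)+Cs^2n-csn/4.$$

Here $x$ is the global minimizer, by Theorem 3.4. Taking $s$ small proves (c). $\square$

**Remark 1.** Part (b) concerns certificates at the KKT multiplier, as in [24]. It does not exclude that a high level of a hierarchy is exact with another multiplier.

## 6. Algorithm and example

**Algorithm 1.**

Step 1: Choose any feasible $x^0$.

Step 2: Perform $\lceil\log^2n\rceil$ iterations $x^{k+1}=(x^k)^+$.

Step 3: Let $B$ be the set of indices with $|x_i|>1-\frac12n^{-2}$, and let $S$ be its complement. Replace each $x_i$, $i\in B$, by its sign.

Step 4: Solve $Q_{SS}x_S=hg_S-Q_{SB}x_B$ and return $x$.

**Theorem 6.1.** *Let $\mu>\mu_1$. There is $c>0$ such that w.h.p., for every feasible $x^0$ and every $k$,*

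$$F(x^k)-F(x^*)\le(1-c)^k\,(F(x^0)-F(x^*)).$$

*Moreover, w.h.p. Algorithm 1 returns the exact global minimizer in $O(n^3)$ arithmetic operations.*

**Proof.** We use the error bound argument of Luo and Tseng [19]. Let $r=(K_0I-Q)(x-x^+)$ and $d=x^+-x^*$. By Theorem 3.4(a) and (15),

$$F(x^+)-F(x^*)\le r^Td+\tfrac12K_0\|d\|^2\le C\|x-x^+\|^2\le C'(F(x)-F(x^+)).$$

This gives the linear rate. By Theorem 3.4(b), Step 2 ends within distance $n^{-3}$ of $x^*$.

Since $Q_{SS}\succ0$ at $x^*$, it remains to show that w.h.p. no $|x_i^*|$ lies in $(1-n^{-2},1)$. Fix all data except $g_i$, with $\|W\|\le3$. Consider two values of $g_i$, differing by $\Delta$, for which Theorem 3.4(b) holds and $x_i^*\in(1-n^{-2},1)$. The difference $d$ of the minimizers satisfies $h\Delta=(Qd)_i$ and $2c\|d\|^2\le h\Delta d_i$. Hence $|\Delta|\le Cn^{-2}$, so these values of $g_i$ have probability $O(n^{-2})$. A union bound over indices and signs completes the proof. $\square$

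**Example 1.** For $h=1$, equation (2) gives $t_1\approx0.436$ and $\mu_1\approx1.16$. At $\mu=1.2$, about 14% of the eigenvalues of $Q$ are negative, and yet w.h.p. there is a single KKT point. Since $\mu_1\to0$ as $h\to\infty$, the same can happen with any fraction below one half.

**Remark 2.** For $\mu_2<\mu<\mu_3$, Algorithm 1 also yields the KKT multiplier. So w.h.p. a nonconvex reformulation satisfying the strong form of Condition 2 is found in polynomial time, although no subcone of $\mathcal C$ certifies it.

## 7. Conclusion

For the Gaussian box constrained problem, the subclass proposed in [24] is strictly larger than the semidefinite one. For large $h$, it needs asymptotically half as large a diagonal shift. Sum-of-squares cones with denominators positive on the box certify none of this gain. Local search succeeds further still: its threshold $\mu_1$ is smaller by a factor of order $\log h$.

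Several of our tools come from earlier work. The combination of the Kac–Rice formula with the Sudakov–Fernique inequality follows Celentano et al. [10]. The passage to approximate critical points was developed by Huang and Sellke [16], by a different argument. The iteration in Lemma 3.3(d) follows Bolthausen [8] and Montanari and Richard [20]. The matrix in (17) adapts a construction of Bandeira et al. [3]. The main new ingredients are the inequality of Theorem 3.2(b), the analysis of the copositive threshold in Section 2, and the deformation argument of Section 4.

Our results concern continuous variables and Gaussian data. Below $\mu_1$, we have proved that there are many KKT points in expectation, but not with high probability, and we make no claim of computational hardness. These extensions, and the case of binary variables, remain open.
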